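# Polynomial duality for free time problems

Claude

*Autonomous unpublished manuscript*

**Summary.** The minimum cost of a free time control problem is known to be the upper envelope of the $C^1$ subsolutions of an autonomous Hamilton-Jacobi equation. We ask when polynomial subsolutions suffice if the state constraint set is unbounded. They do as soon as one polynomial increases, far from the origin, at a rate at least $\|\dot x\|/\|x\|^\alpha$ with $\alpha<1$. This fails for $\alpha=1$. When dynamics of polynomial growth are gradually enlarged, there is a threshold below which polynomial duality holds and above which all polynomial subsolutions are constant. We also compute the polynomial envelope for controllable linear systems with no state constraint and with $0$ in the relative interior of the control set. It is exact for all data if and only if no eigenvalue lies on the imaginary axis.

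**Key words:** free time problems, duality, Hamilton-Jacobi inequality, polynomial subsolutions, linear systems

## 1 Introduction

Nour [9] studies the free time problem

$$(P)\ \begin{cases}\text{Minimize } T+\ell(x(T)),\\ T\ge 0,\quad x(0)=x_0,\quad x(T)\in C,\\ \dot x(t)\in F(x(t))\ \ a.e.\ t\in[0,T],\\ x(t)\in A\ \ \forall t\in[0,T].\end{cases}$$

Throughout, $A\subset\mathbb R^n$ is closed, $C$ is compact, and $\ell:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and bounded below. The multifunction $F$ is defined at least on $A$, is locally bounded, and has closed graph and nonempty compact convex values. Some admissible trajectory is assumed to have finite cost.

Put $\Gamma:=\{(x,v):x\in A,\ v\in F(x)\}$. For $\varphi\in C^1(\mathbb R^n)$ write $\dot\varphi(x,v):=\langle\varphi'(x),v\rangle$, and call $\varphi$ a *subsolution* if $1+\dot\varphi\ge0$ on $\Gamma$. Let $\Phi$ be the set of subsolutions with $\varphi\le\ell$ on $C$. The following result carries Vinter's finite horizon duality [11] over to $(P)$.

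**Theorem A** ([9, Corollary 2]; see also [3]). *If $F$ is defined on all of $\mathbb R^n$ and has linear growth, then $(P)$ has a solution and $\min(P)=\sup_{\varphi\in\Phi}\varphi(x_0)$.*

Let $\Pi$ be the set of polynomials in $\Phi$. We say that $(A,F)$ has *polynomial duality* if

$$\inf(P)=\sup_{\varphi\in\Pi}\varphi(x_0)$$

for all $x_0$, $C$ and $\ell$ as above. For compact $A$ this follows from Theorem A and the Weierstrass theorem, and compactness is the setting of the semidefinite methods of Lasserre, Henrion, Prieur and Trélat [6]; see also [5]. But Theorem A allows $A=\mathbb R^n$. We shall see that polynomials still suffice on a finite horizon, whereas in $(P)$ they already fail for the double integrator. Which systems, then, have polynomial duality?

The closest results known to us concern other problems. Exponentially stable smooth systems have polynomial Lyapunov functions on bounded regions [10], and exponentially stable switched linear systems have global ones [8]. A globally asymptotically stable polynomial vector field may have none [1]. Fantuzzi and Goluskin [4] observe that globally defined auxiliary functions can give poor bounds on extreme events. We know of no earlier criterion for polynomial duality on unbounded sets.

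Our main result reduces the question to finding a single polynomial. Consider the hypothesis

**(H)** *There are a polynomial $\beta$ and numbers $\alpha\in[0,1[$, $\rho>0$ such that*

$$\langle\beta'(x),v\rangle\ge\frac{\|v\|}{\|x\|^\alpha}\qquad\forall(x,v)\in\Gamma\text{ with }\|x\|\ge\rho .$$

No sign or coercivity is required of $\beta$, so (H) is not a stability assumption. For $\alpha=0$ it asks that $\beta$ be *steep* near infinity, in the language of cone fields [2].

**Theorem 1.** *Assume (H), with no growth condition on $F$. Then $(P)$ has a solution and*

$$\min(P)=\sup_{\varphi\in\Pi}\varphi(x_0).$$

*Moreover, every subsolution is a limit in $C^1_{\rm loc}$ of polynomial subsolutions. Polynomial duality can fail if $\alpha=1$ is allowed, even under linear growth.*

**Corollary 1.** *Polynomial duality holds in each of the following cases.*

1. *(Finite horizon.) $F$ has linear growth, $A\subset[0,1]\times\mathbb R^{n-1}$, and $v_1=1$ on $\Gamma$.*
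2. *$F$ has linear growth, $\Gamma$ is semialgebraic, and some polynomial $\beta$ satisfies $\dot\beta\to+\infty$ on $\Gamma$ as $\|x\|\to\infty$.*
3. *$F(x)=-f'(x)+U$, where $U$ is compact and convex and $f$ is a polynomial with $\|f'(x)\|\to\infty$ as $\|x\|\to\infty$.*

Section 2 contains the proofs of these statements. In Section 3 we show that, under polynomial growth, (H) is necessary up to an arbitrarily small enlargement of the system (Theorem 2). Section 4 determines the polynomial envelope for controllable linear systems (Theorem 3), and shows that the resulting spectral criterion does not extend to switched systems.

## 2 Proof of Theorem 1

We begin by improving the exponent.

**Lemma 1.** *If (H) holds, then it holds with $\alpha=0$.*

*Proof.* Choose an integer $m$ with $(2m-1)(1-\alpha)\ge2$, and put

$$b:=\beta\|x\|^2+\frac{4^{2m}}{2m+1}\beta^{2m+1}.$$

Let $(x,v)\in\Gamma$ with $r:=\|x\|\ge\max\{\rho,2\}$. Since $\|v\|\le r^\alpha\dot\beta$,

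$$\dot b\ge\dot\beta\,\big[r^2-2|\beta|r^{1+\alpha}+(4\beta)^{2m}\big].$$

If $4|\beta|\le r^{1-\alpha}$, then $2|\beta|r^{1+\alpha}\le r^2/2$. Otherwise $r^{1+\alpha}\le r^2\le(4|\beta|)^{2m-1}$, so that $2|\beta|r^{1+\alpha}\le(4\beta)^{2m}$. In both cases the bracket is at least $r^2/2$. Hence $\dot b\ge r^{2-\alpha}\|v\|/2\ge\|v\|$. $\square$

The next lemma turns local subsolutions into global polynomial ones. Adding a term of high degree that is negligible on a given compact set is a familiar device in the theory of positive polynomials [7]. Here that term must also increase along all trajectories outside the compact set.

**Lemma 2.** *Assume (H). Every compact set $K_0$ is contained in a compact set $K$ with the following property. If $\varphi\in C^1(\mathbb R^n)$ satisfies $1+\dot\varphi\ge0$ at all $(x,v)\in\Gamma$ with $x\in K$, then $\varphi$ is a limit in $C^1(K_0)$ of polynomial subsolutions.*

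*Proof.* We may assume that $\alpha=0$ and that $K_0$ contains the closed ball of radius $\rho$ about the origin. Let $y_1,\dots,y_{2n}$ be the polynomials $2\beta\pm x_i$, and put $\mu:=\max_j|y_j|$. Then $\mu(x)\ge\max_i|x_i|$, and

$$\dot y_j\ge\|v\|\qquad\forall(x,v)\in\Gamma\text{ with }x\notin K_0 .$$

Choose $R>0$ with $\mu\le R/2$ on $K_0$. The set $K:=\{\mu\le2R\}$ is compact. Define

$$b_k:=\frac R{2k+1}\sum_j\Big(\frac{y_j}R\Big)^{2k+1},\qquad\text{so that}\qquad \dot b_k=\sum_j\Big(\frac{y_j}R\Big)^{2k}\dot y_j .$$

Then $b_k\to0$ in $C^1(K_0)$, while

$$\dot b_k\ge(\mu/R)^{2k}\|v\|\qquad\forall(x,v)\in\Gamma\text{ with }x\notin K_0. \tag{1}$$

Let $0<\varepsilon<1$. Since $F$ is bounded on $A\cap K$, the Weierstrass theorem gives a polynomial $q$, within $\varepsilon$ of $(1-\varepsilon)\varphi$ in $C^1(K)$, such that $1+\dot q\ge\varepsilon/2$ at all $(x,v)\in\Gamma$ with $x\in K$. We check that $q+b_k$ is a subsolution for all large $k$.

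- Over $K_0$, we have $\dot b_k\ge-\varepsilon/2$ for large $k$.
- Over $K\setminus K_0$, we have $\dot b_k\ge0$ by (1).
- Outside $K$, we have $\mu/R>2$ and $\|q'\|\le c(\mu/R)^m$ for some constants $c,m$. Thus $\|q'\|\le(\mu/R)^{2k}$ there for large $k$, and (1) gives $\dot q+\dot b_k\ge0$.

Letting $k\to\infty$ and then $\varepsilon\to0$ proves the lemma. $\square$

The density assertion of the theorem follows at once. Integration along admissible trajectories gives

$$\sup_{\varphi\in\Pi}\varphi(x_0)\le\inf(P).$$

For the reverse inequality, let $K_0$ contain $C$ and an admissible trajectory of finite cost, and take $K$ from Lemma 2. Let $(P_K)$ be the problem with $A$ replaced by $A\cap K$. Extend the restriction of $F$ to $A\cap K$ by

$$\tilde F(x):=\operatorname{co}\bigcup\{F(y):y\text{ is a nearest point to }x\text{ in }A\cap K\}.$$

This multifunction is bounded and has closed graph, so Theorem A applies to $(P_K)$. Given $\varepsilon>0$, it provides $\varphi$ as in Lemma 2 with $\varphi\le\ell$ on $C$ and $\varphi(x_0)\ge\min(P_K)-\varepsilon$. Take a polynomial subsolution $q$ with $|q-\varphi|\le\varepsilon$ on $K_0$. Then $q-\varepsilon\in\Pi$, and its value at $x_0$ is at least $\min(P_K)-3\varepsilon$. Consequently

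$$\sup_{\varphi\in\Pi}\varphi(x_0)\ge\min(P_K)\ge\inf(P).$$

The three numbers are therefore equal, and a solution of $(P_K)$ solves $(P)$.

It remains to treat $\alpha=1$. On $A=\mathbb R^2$ take

$$F(t,z):=\{1\}\times[-1-|z|,\,1+|z|].$$

The polynomial $\beta=3t$ satisfies the inequality in (H) with $\alpha=\rho=1$. A polynomial subsolution satisfies $1+\varphi_t\ge(1+|z|)|\varphi_z|$. Suppose that it has degree $d\ge1$ in $z$, with leading coefficient $a(t)$. Dividing by $z^d$ and letting $z\to+\infty$ gives $a'\ge d|a|$ on $\mathbb R$, which no nonzero polynomial satisfies. Hence $\varphi$ depends only on $t$. For $x_0=(0,0)$, $C=\{(0,1),(1,0)\}$ and $\ell=0$, the polynomial envelope is $0$, whereas $\min(P)=1$. This completes the proof of Theorem 1. $\square$

*Proof of Corollary 1.* We verify (H), which is vacuous if $A$ is bounded.

In case 1 we have $2|\langle x,v\rangle|\le c(1+\|x\|^2)$ on $\Gamma$. For an integer $m\ge2c+1$, the polynomial $\beta:=(1+x_1)^m(1+\|x\|^2)$ satisfies $\dot\beta\ge1+\|x\|^2$, which exceeds $\|v\|$ for large $x$.

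In case 2 the function $r\mapsto\inf\{\dot\beta(x,v):(x,v)\in\Gamma,\ \|x\|\ge r\}$ is semialgebraic and tends to $+\infty$. It therefore eventually exceeds $r^\gamma$ for some $\gamma\in\,]0,1]$. By linear growth, a multiple of $\beta$ satisfies (H) with $\alpha=1-\gamma$.

In case 3 take $\beta=-f$. Then $\dot\beta\ge\|f'\|^2-c\|f'\|$ and $\|v\|\le\|f'\|+c$. $\square$

## 3 A threshold for polynomial duality

In this section $A$ is unbounded, and there are $c,\kappa>0$ with $\|v\|\le c(1+\|x\|)^\kappa$ on $\Gamma$. Linear growth is the case $\kappa=1$. Let $\mathbb B$ be the closed unit ball. For $0\le\delta<1$ we enlarge the graph by a relative amount $\delta$:

$$\Gamma_\delta:=\big\{\big(x+\delta(1+\|x\|)a,\ v+\delta(1+\|x\|)^\kappa b\big):(x,v)\in\Gamma,\ a,b\in\mathbb B\big\}.$$

Let $A_\delta$ be the projection of $\Gamma_\delta$ on the first factor, and put $F_\delta(z):=\operatorname{co}\{w:(z,w)\in\Gamma_\delta\}$. Since $\delta<1$, the part of $\Gamma_\delta$ over any compact set is compact. Hence $(A_\delta,F_\delta)$ satisfies the standing hypotheses. For $\delta=0$ we recover $(A,F)$.

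The behaviour at infinity is recorded by the nonempty compact set

$$\Lambda:=\Big\{\lim_i\Big(\frac{x_i}{\|x_i\|},\frac{v_i}{\|x_i\|^\kappa}\Big):(x_i,v_i)\in\Gamma,\ \|x_i\|\to\infty\Big\}.$$

By a *form* we mean a nonconstant homogeneous polynomial.

**Theorem 2.** *Under these assumptions there is $\delta^*\in[0,1]$ such that:*

1. *for $0\le\delta<\delta^*$, the system $(A_\delta,F_\delta)$ satisfies (H) and has polynomial duality;*
2. *for $\delta^*<\delta<1$, every polynomial subsolution of $(A_\delta,F_\delta)$ is constant.*

*Moreover, $\delta^*>0$ if and only if some form $\beta$ satisfies $\dot\beta>0$ on $\Lambda$.*

Thus, with at most one exceptional $\delta$, the polynomial envelope is either the exact minimum or the trivial bound $\min_C\ell$.

For the proof, put $\Lambda_\delta:=\Lambda+\delta(\mathbb B\times\mathbb B)$.

**Lemma 3.** *If $(A_\delta,F_\delta)$ has a nonconstant polynomial subsolution and $0\le\delta'<\delta$, then some form $\beta$ satisfies $\dot\beta>0$ on $\Lambda_{\delta'}$.*

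*Proof.* Let $f$ be the leading form of the subsolution, and $d\ge1$ its degree. Take a sequence $(x_i,v_i)$ as in the definition of $\Lambda$, and fix $a,b\in\mathbb B$. Write the subsolution inequality at the corresponding points of $\Gamma_\delta$, divide by $\|x_i\|^{d-1+\kappa}$, and pass to the limit. This gives $\dot f\ge0$ on $\Lambda_\delta$.

Put $e:=\delta-\delta'$. Let $(z,w)\in\Lambda_{\delta'}$, $\|z'-z\|\le e$ and $\|w'-w\|\le e/2$. Then $(z',w'+\frac e2b)\in\Lambda_\delta$ for all $b\in\mathbb B$, and so

$$\langle f'(z'),w'\rangle\ge\tfrac e2\|f'(z')\|. \tag{2}$$

The critical points of $f$ are now removed by averaging. Set

$$\beta(z):=\int_{\mathbb B}f(z+\eta\|z\|a)\,da,$$

where $\eta>0$ is so small that $\eta\|z\|\le e$ and $\eta\|w\|\le e/2$ on $\Lambda_{\delta'}$. When the integrand is expanded, the odd powers of $\|z\|$ have coefficients that are odd in $a$, and these integrate to zero. Hence $\beta$ is a homogeneous polynomial. For $(z,w)\in\Lambda_{\delta'}$ we have $z\ne0$, and (2) gives

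$$\dot\beta(z,w)=\int_{\mathbb B}\Big\langle f'(z+\eta\|z\|a),\ w+\eta\frac{\langle z,w\rangle}{\|z\|}a\Big\rangle da\ \ge\ \frac e2\int_{\mathbb B}\|f'(z+\eta\|z\|a)\|\,da .$$

The last integral is positive, because the nonzero polynomial map $f'$ cannot vanish on a ball. $\square$

**Lemma 4.** *If a form $\beta$ satisfies $\dot\beta>0$ on $\Lambda_\delta$, then $(A_\delta,F_\delta)$ satisfies (H) and has a nonconstant polynomial subsolution.*

*Proof.* Let $d$ be the degree of $\beta$, and let $(z,w)\in\Gamma_\delta$ arise from $(x,v)\in\Gamma$. As $\|z\|\to\infty$ we have $\|x\|\to\infty$, and the distance from $(z/\|x\|,\,w/\|x\|^\kappa)$ to the compact set $\Lambda_\delta$ tends to zero uniformly. Hence there are $c_1,c_2>0$ such that, for large $z$,

$$\dot\beta(z,w)\ge c_1\|x\|^{d-1+\kappa}\ge c_2\|w\|.$$

The inequality $\dot\beta(z,w)\ge c_2\|w\|$ is preserved by convex combinations in $w$, so $\beta/c_2$ satisfies (H). In particular $\dot\beta$ is bounded below on the graph of $F_\delta$, and a small positive multiple of $\beta$ is a subsolution. $\square$

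*Proof of Theorem 2.* Let $\delta^*$ be the supremum of those $\delta\in[0,1[$ for which a nonconstant polynomial subsolution exists, with $\delta^*=0$ if there are none. Assertion 2 holds by definition. Assertion 1 follows from Lemmas 3 and 4 and Theorem 1.

If $\delta^*>0$, Lemma 3 with $\delta'=0$ gives the required form. Conversely, if $\dot\beta>0$ on $\Lambda$, then $\dot\beta>0$ on $\Lambda_\delta$ for some $\delta>0$ by compactness. Lemma 4 then gives $\delta^*\ge\delta$. $\square$

## 4 Linear systems

Let $A=\mathbb R^n$ and $F(x)=Mx+U$, where $M$ is a matrix and $U$ is nonempty, compact and convex. Write $\mathbb R^n=X_h\oplus X_c$, where $X_c$ is the spectral subspace of $M$ for the eigenvalues on the imaginary axis, and $X_h$ is that for the others. Let $\pi$ be the projection on $X_h$ along $X_c$.

If $X_c\ne\{0\}$, then $\dot x=Mx$ has a nonzero constant or periodic solution, along which no form can increase strictly. So $\delta^*=0$ for $\kappa=1$, and the system lies exactly at the value that Theorem 2 leaves undecided. Exact, partial and trivial envelopes all occur there.

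Put

$$D:=\{p:M^*p=0,\ \ 1+\langle p,u\rangle\ge0\ \ \forall u\in U\},$$

$$J(p):=\inf\big\{T+\ell(y)+\langle p,x(T)-y\rangle\big\}.$$

The infimum is over $T\ge0$, trajectories $x(\cdot)$ of $F$ starting at $x_0$, and points $y\in C$ with $\pi x(T)=\pi y$.

**Theorem 3.**

*(a) If $X_c=\{0\}$, or if $0\notin F(x)$ for every $x$, then (H) holds, and hence so does polynomial duality.*

*(b) Suppose that $0$ is in the relative interior of $U$ and that the sets $M^jU$, $j\ge0$, span $\mathbb R^n$. Then every polynomial subsolution has the form $g(\pi x)+\langle p,x\rangle$, with $g$ a polynomial and $p\in D$, and*

$$\sup_{\varphi\in\Pi}\varphi(x_0)=\sup_{p\in D}J(p). \tag{3}$$

*In this case polynomial duality holds if and only if $X_c=\{0\}$.*

Formula (3) says that polynomials enforce the terminal constraint exactly on $X_h$. On $X_c$ they see it only through a linear multiplier in $\ker M^*$.

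For example, take $C=\{0\}$ and $\ell=0$. For the double integrator $\dot x_1=x_2$, $|\dot x_2|\le1$, the polynomial envelope is $|x_2|$, while the minimal time from $(x_1,0)$ is $2\sqrt{|x_1|}$. For the oscillator $|\ddot z+k\dot z+z|\le1$, the envelope is identically zero if $k=0$, and equals the minimal time for every $k>0$.

For the proof we choose coordinates in which $X_h\perp X_c$ and $M=S+N$ on $X_c$, with $S$ skew-symmetric, $N$ nilpotent and $SN=NS$. We write $x=(\xi,\eta)\in X_h\times X_c$.

*Proof of (a).* Lyapunov's theorem, applied on the stable and unstable subspaces, gives a quadratic form $Q$ on $X_h$ with $\langle Q'(\xi),M\xi\rangle\ge\|\xi\|^2$. Thus $\dot Q\ge\|\xi\|^2-c\|\xi\|$ on $\Gamma$. This proves (H), with $\alpha=0$, when $X_c=\{0\}$.

If $0\notin F(x)$ for all $x$, then $U$ does not meet the range of $M$. By separation there is a linear function $\tau$ that vanishes on this range and is at least $1$ on $U$. Hence $\dot\tau\ge1$ on $\Gamma$.

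Put $z_j:=N^j\eta$ and $a_j:=\tau^{2j}\|z_j\|^2$, so that $a_0=\|\eta\|^2$ and $a_n=0$. Since $S$ is skew-symmetric, the derivative of $\|z_j\|^2$ on $\Gamma$ is at most $2\|z_j\|(\|z_{j+1}\|+c)$ in absolute value, for some constant $c$. The polynomial $g_j:=\tau^{2j+1}\|z_j\|^2+4c^2\tau^{2j+3}$ therefore satisfies

$$\dot g_j\ \ge\ a_j-2|\tau|^{2j+1}\|z_j\|(\|z_{j+1}\|+c)+4c^2\tau^{2j+2}\ \ge\ \tfrac12a_j-4a_{j+1}.$$

For $\beta:=Q+\sum_{j=0}^{n-1}8^jg_j$ these inequalities telescope to $\dot\beta\ge\dot Q+\frac12\|\eta\|^2$. The right side exceeds $\|v\|$ for large $x$. $\square$

For (b) we need an estimate on reachable sets.

**Lemma 5.** *Under the hypotheses of (b), there is $c>0$ with the following property. For every integer $T\ge1$, each point with $\|\xi\|\le c$ and $\|\eta\|\le cT$ can be reached from $0$, and steered to $0$, in time $T$.*

*Proof.* Choose a matrix $B$ whose range is the span of $U$ and which maps the unit ball into $U$. Consider the compact convex symmetric sets

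$$R_T^\pm:=\Big\{\int_0^Te^{\pm tM}Bu(t)\,dt:\|u(t)\|\le1\Big\}.$$

Points of $R_T^+$ can be reached from $0$ in time $T$, and points of $R_T^-$ can be steered to $0$ in time $T$.

By the spanning hypothesis, $\zeta\mapsto\int_0^1\|B^*e^{\pm tM^*}\zeta\|\,dt$ is a norm. Using equivalence of norms on each unit interval, the support function $\sigma$ of $R_T^\pm$ satisfies

$$\sigma(\zeta)=\int_0^T\|B^*e^{\pm tM^*}\zeta\|\,dt\ge c_1\int_0^T\|e^{\pm tM^*}\zeta\|\,dt .$$

Write $\zeta=(\zeta_h,\zeta_c)$. The last integral is at least $c_2\|\zeta_h\|$. It is also at least $\int_0^T\|q(t)\|\,dt$, where $q(t):=e^{\pm tN^*}\zeta_c$ is a polynomial of degree less than $n$. By equivalence of norms on such polynomials,

$$\int_0^T\|q(t)\|\,dt=T\int_0^1\|q(Ts)\|\,ds\ge c_3T\|q(0)\|=c_3T\|\zeta_c\|.$$

Hence $\sigma(\zeta)\ge c\|\zeta_h\|+cT\|\zeta_c\|$ with $c>0$ independent of $T$. The right side is the support function of the set in the statement. $\square$

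*Proof of (b).* Let $\varphi$ be a polynomial subsolution. By Lemma 5,

$$|\varphi(\xi,\eta)-\varphi(0)|\le1+\|\eta\|/c\qquad\text{whenever }\|\xi\|\le c.$$

So $\varphi$ is affine in $\eta$ for these $\xi$, and hence for all $\xi$. Write $\varphi=g(\xi)+\langle p(\xi),\eta\rangle$, with $g$ and $p$ polynomial.

For fixed $\xi$ and $u\in U$, the nonnegative function $1+\dot\varphi$ is affine in $\eta$. Its linear part must vanish:

$$p'(\xi)(M\xi+\pi u)+M^*p(\xi)=0. \tag{4}$$

Let $W:=\{w\in X_h:p'(\cdot)w\equiv0\}$. Comparing (4) for $u$ and for $0$ shows that $\pi U\subset W$. If $w\in W$, then $p$ is invariant under translation by $w$, and comparing (4) at $\xi+w$ and at $\xi$ shows that $Mw\in W$. The spanning hypothesis gives $W=X_h$. Thus $p$ is constant, and $M^*p=0$ by (4). Finally, at the point $\xi\in X_h$ with $M\xi=-\pi u$, the subsolution inequality reads $1+\langle p,u\rangle\ge0$. Hence $p\in D$.

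If moreover $\varphi\in\Pi$, then every triple $(T,x(\cdot),y)$ in the definition of $J$ satisfies

$$\varphi(x_0)\le T+\varphi(x(T))=T+\varphi(y)+\langle p,x(T)-y\rangle .$$

So $\varphi(x_0)\le J(p)$, which is one inequality in (3).

For the other, first take $p\in D$ with $1+\langle p,u\rangle>0$ on $U$. Consider on $X_h$ the free time problem with initial point $\pi x_0$, target $\pi C$, and data

$$G(\xi):=\Big\{\frac{M\xi+\pi u}{1+\langle p,u\rangle}:u\in U\Big\},\qquad \ell_p(\xi):=\inf_{y\in C,\ \pi y=\xi}\{\ell(y)+\langle p,x_0-y\rangle\}.$$

The sets $G(\xi)$ are compact and convex, being linear-fractional images of $U$. The function $\ell_p$ is lower semicontinuous and bounded below.

By Filippov's selection lemma, the change of time $ds=(1+\langle p,u\rangle)\,dt$ identifies trajectories of $G$ with projections of trajectories of $F$. It turns the duration $T$ into $T+\langle p,x(T)-x_0\rangle$. The new problem therefore has value $J(p)$, which is finite.

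The inequality in (H) is unaffected by positive rescaling of velocities, so $Q$ verifies (H) for $G$. Given $\varepsilon>0$, Theorem 1 yields a polynomial subsolution $g$ for $G$ with $g\le\ell_p$ on $\pi C$ and $g(\pi x_0)\ge J(p)-\varepsilon$. (If $X_h=\{0\}$, take $g=\ell_p(0)$.) Then

$$\varphi(x):=g(\pi x)+\langle p,x-x_0\rangle$$

belongs to $\Pi$, and $\varphi(x_0)\ge J(p)-\varepsilon$.

For general $p\in D$, apply this to $\lambda p$ with $0<\lambda<1$. Since $J$ is concave and $J(0)$ is finite, we have $J(\lambda p)\ge\lambda J(p)+(1-\lambda)J(0)$. Letting $\lambda\to1$ proves (3).

If $X_c=\{0\}$, polynomial duality holds by (a). Otherwise take $e\in X_c\setminus\{0\}$, $x_0=0$, $C=\{e,-e\}$ and $\ell=0$. Then $\min(P)$ is positive, and finite by Lemma 5. However, every $\varphi\in\Pi$ satisfies $\varphi(0)=\frac12(\varphi(e)+\varphi(-e))\le0$. $\square$

Theorem 3 does not cover systems that have $X_c\ne\{0\}$ and a rest point but fail the hypotheses of (b), even after a translation.

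We close with switched systems $F(x)=\operatorname{co}\{M_1x,\dots,M_kx\}$. If such a system is uniformly exponentially stable, it has a homogeneous polynomial Lyapunov function [8], and Theorem 2 gives polynomial duality. For a single matrix, $X_c=\{0\}$ means that no nonzero trajectory is bounded on all of $\mathbb R$. One might expect this weaker condition to suffice in the switched case too, but it does not.

**Proposition 1.** *Let $L=10^8$. On $A=\mathbb R^2$, let $F(x,y)$ be the convex hull of the four vectors*

$$\tfrac14(x,y)+(0,\ \sigma x-y),\qquad \tfrac14(x,y)+(\sigma y-x,\ 0),\qquad\sigma\in\{1,L\}.$$

*Then no nonzero trajectory is bounded on $\mathbb R$, and every polynomial subsolution is constant.*

*Proof.* Every velocity has the form

$$\dot x=\tfrac x4+\lambda(\sigma y-x),\qquad\dot y=\tfrac y4+(1-\lambda)(\sigma'x-y),$$

with $\lambda\in[0,1]$ and $\sigma,\sigma'\in[1,L]$. Where $xy>0$, the function $\mu:=\min\{|x|,|y|\}$ satisfies $\dot\mu\ge\mu/4$ almost everywhere. A trajectory that enters this region thus stays there and is unbounded.

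A nonzero trajectory never meets the origin. If it avoids the region $xy>0$, then up to sign it stays in $\{x\ge0\ge y\}$. There $\frac d{dt}(x-y)\le-\frac34(x-y)$, so it is unbounded as $t\to-\infty$.

Suppose now that a polynomial subsolution has leading form $f=\sum_ja_jx^{d-j}y^j$ with $d\ge1$. By scaling, $\dot f\ge0$ on $\Gamma$. For $p(s):=f(1,s)$, Euler's identity gives

$$\tfrac d4\,p(s)+(\sigma-s)p'(s)\ge0\qquad\forall\sigma\in[1,L].$$

Taking $\sigma=s$ shows that $p\ge0$ on $[1,L]$. Taking $\sigma=1$ shows that $p(s)(s-1)^{-d/4}$ is nonincreasing for $s>1$. With $m:=\max\{f(1,2),f(2,1)\}$, we obtain $0\le p\le L^{d/4}m$ on $[L/2,L]$.

By Bernstein's inequality, a polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|w|+1)^d$ at $w\in\mathbb C$. Taking $w=4s/L-3$ gives $|p(s)|\le15^dL^{d/4}m$ on the circle $|s|=L$. Cauchy's estimates then give

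$$|a_j|\le15^dL^{d/4-j}m .$$

Exchanging $x$ and $y$ gives the same bound with $d-j$ in place of $j$ on the right. Hence $|a_j|\le15^dL^{-d/4}m$ for all $j$, and

$$m\le(2^{d+1}-1)\max_j|a_j|\le(45/100)^d\,m .$$

Thus $m=0$ and $f=0$, a contradiction. $\square$
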